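# Network-Blind Influence Maximization with Myopic Feedback: Knowing the Graph Is Worth a Factor of $32/(16-\pi)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Salha, Tziortziotis and Vazirgiannis study campaigns that place one seed per step while the diffusion is running. Their weakest baseline seeds a uniformly random inactive node. We ask how far from optimal this baseline can be, measured by the total adoption time, which is the complement of their cumulative utility. On every undirected network, for all edge probabilities and all horizons, it is within a factor $32/(16-\pi)\approx 2.489$ of the best policy. This holds even against a policy that knows the outcome of every activation attempt in advance. The constant is sharp on trees, and no policy that is ignorant of the network does better. With $b$ random seeds per step against one optimal seed, the exact factor is $32b/(16b-\pi)$. For the time of the last adoption among $n$ nodes, the worst-case factor is $(2+o(1))\ln n/\ln\ln n$.

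## 1 Introduction

A company that promotes a subscription service by word of mouth knows every day who has subscribed. It rarely knows who talks to whom, or how persuasive each conversation is. Influence maximization (IM) algorithms take exactly this missing information as input. Before paying for it, the company would like to know how much faster it could make the campaign.

Kempe et al. (2003) formulated IM as a submodular optimization problem under, among others, the *independent cascade* (IC) model. Golovin and Krause (2011) studied its adaptive version. Constant-factor guarantees under myopic feedback were obtained by Peng and Chen (2019) and improved by D'Angelo et al. (2021), and Tong et al. (2020) considered deadlines. We work in the model of Salha et al. (2017). There, active nodes keep trying to influence their neighbors, one seed is placed per step, and each node earns a reward for every step in which it is active. All these works assume a known network.

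The value of that knowledge has mostly been studied for seeds that are placed at once. Akbarpour et al. (2018) showed that, on broad classes of random networks, a few extra random seeds make up for optimal targeting. Eckles et al. (2019) studied how many network queries are needed for near-optimal seeding. For sequential seeding, Jankowski et al. (2018) pointed out the benefit of skipping nodes that the diffusion has already reached.

When all probabilities equal one, the model of Salha et al. is *graph burning* (Bonato et al., 2016). Up to the order of seeding and spreading within a step, their random baseline is then the third "drunk" burning process of Mitsche et al. (2017). Those authors showed that its completion time on paths is within a constant factor of optimal, and Blanc and Contat (2025) found its exact asymptotics on tori. To our knowledge, its worst case over all graphs has not been determined, either for the average or for the last adoption.

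**Our contribution** We determine the exact worst-case value of network information in this model.

- On undirected networks, the random policy is within a factor $32/(16-\pi)$ of the optimal total adoption time, for all horizons at once (Theorem 1). The bound also covers the standard IC model, and the model with decaying probabilities that Salha et al. propose as future work.
- No network-blind policy has a smaller factor, even on trees with any fixed common edge probability. With $b$ seeds per step against one, the exact factor is $32b/(16b-\pi)$ (Theorem 2). Extra seeds therefore never bring the worst-case factor down to $2$.
- For the last adoption, the worst-case factor is $(2+o(1))\ln n/\ln\ln n$ (Theorem 3).
- A constant factor needs both feedback and reciprocity of influence, and we find its exact dependence on the asymmetry (Section 4.2).

Two ingredients are borrowed. One is the Hilbert-type inequality with which Chung et al. (1988) proved the ratio $\pi/2$ for move-to-front lists, together with the extremal weights $i^{-2}$ of Gonnet et al. (1981). The other is the standard clustering fact that a random member of a cluster is at most twice as costly as its center (see, e.g., Arthur and Vassilvitskii, 2007). The new point is how these two losses interact. A region that has been seeded but is not yet active keeps attracting random seeds, which delays the discovery of every other region. The true constant therefore exceeds both $\pi/2$ and $2$.

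## 2 Preliminaries

A network is a graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n$ nodes and influence probabilities $p_{uv}$. Outside Section 4.2 it is undirected, meaning that $p_{uv}=p_{vu}$. Initially no node is active, and active nodes stay active. In the *modified IC model* with myopic feedback, each step $t=1,2,\dots$ has two phases.

1. *Spreading.* Each node $u$ that was active at the end of step $t-1$ tries to activate each inactive neighbor $v$. The attempt succeeds independently with probability $p_{uv}$.
2. *Seeding.* The policy sees the active set. A policy of *rate* $b$ then has $b$ successive opportunities to activate a node of its choice.

Let $\tau(v)\in\{1,2,\dots,\infty\}$ be the step in which $v$ becomes active. The cumulative utility of Salha et al. is $\tilde f=\sum_{t=1}^T|\{v:\tau(v)\le t\}|$.

**Definition 1.** For a horizon $T\in\{1,2,\dots,\infty\}$, the *total adoption time* is
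$$L_T\triangleq\sum_{v\in\mathcal V}\min\{\tau(v),T+1\}.$$

For finite $T$ we have $L_T=n(T+1)-\tilde f$, so the two objectives have the same optimal policies. Their ratios behave differently. As $T\to\infty$, every policy that keeps seeding inactive nodes obtains a $1-o(1)$ fraction of the optimal $\tilde f$, whereas $L_T$ still separates fast policies from slow ones.

**Definition 2.** A policy is *blind* if the nodes are presented to it under a uniformly random labeling, and it sees only $n$, $T$ and the labels of the nodes active at each moment. The *myopic random policy* $\mathrm{Rand}_b$ is the blind policy of rate $b$ that seeds a uniformly random inactive node at every opportunity, as long as one exists.

No blind policy has a constant multiplicative guarantee on $\tilde f$ itself. On a star with $p=1$ and $T=2$, the optimum at rate one is $n+1$ and a blind policy earns $O(1)$ in expectation. Our guarantees concern $L_T$.

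## 3 Myopic Feedback through Delays and Draws

**Delay representation** Attempts are made across an edge only while exactly one endpoint is active. They therefore all go in the same direction and occur in consecutive steps. We may toss the coins for the first, second, and later attempts on each edge $e$ in advance. Let the *delay* $D_e\in\{1,2,\dots,\infty\}$ be the index of the first success. Let $d$ be the shortest-path distance with edge lengths $D_e$. It is symmetric.

**Lemma 1.** *At any moment of the seeding phase of step $t$, a node $z$ is active if and only if $t'+d(s,z)\le t$ for some seed $s$ already placed at a step $t'$. In particular, if $y$ is active by the end of step $h$, then every $z\ne y$ is active before the seeding phase of step $h+d(y,z)$.*

*Proof.* A node $u$ activates its neighbor $v$ in step $\tau(u)+D_{uv}$, unless $v$ is already active. Tracing activations back to a seed gives one implication. Induction along a shortest path gives the other. The last statement follows from the triangle inequality. ∎

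A policy is *clairvoyant* if it may use the network and all the delays. Every adaptive policy that knows the network is a special case.

The same representation applies if the $k$-th attempt on an edge has its own probability $p_e^{(k)}$. This includes the standard IC model, where $p_e^{(k)}=0$ for $k\ge2$, and models with decaying probabilities. Our upper bounds for undirected networks hold for each fixed choice of delays, so they cover all these models.

**Draw representation** Let $Y_1,Y_2,\dots$ be independent uniform nodes, called *draws*. We implement $\mathrm{Rand}_b$ by rejection sampling.

> **Algorithm 1** Myopic random policy $\mathrm{Rand}_b$
>
> For $t=1,\dots,T$:
> 1. Observe the active set after the spreading phase.
> 2. Repeat $b$ times: if some node is inactive, read further draws until an inactive node appears, and seed it.

Every draw is active once it has been read. Each seed is thus the first node of the whole sequence that is currently inactive.

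**Lemma 2.** *Every blind policy of rate $b$ can be coupled with $\mathrm{Rand}_b$ so that no node becomes active later under $\mathrm{Rand}_b$.*

*Proof.* Use the same delays and draws for both policies. The observations of the blind policy reveal nothing about how unused labels are matched to inactive nodes, so we may assign labels as nodes become active. A node activated by a neighbor receives a uniformly random unused label. When the policy names an unused label, we give it to the first draw that is inactive in its process. That draw is uniform among its inactive nodes, as required.

We show by induction that the active set of the blind policy is contained in that of $\mathrm{Rand}_b$. Suppose the blind policy seeds the inactive draw $Y_j$. All earlier draws are active in its process, hence in both. So under $\mathrm{Rand}_b$, either $Y_j$ is already active or it is seeded at the same opportunity. Since every seed of the blind policy is active at least as early under $\mathrm{Rand}_b$, Lemma 1 shows that spreading also preserves the inclusion. ∎

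The next lemma is the inequality of Chung et al. (1988). Appendix A recalls a proof.

**Lemma 3.** *For $m_1,\dots,m_K\ge0$, with the convention $0/0=0$,*
$$\sum_{i,k}\frac{m_im_k}{m_i+m_k}\le\frac\pi4\sum_i(2i-1)\,m_i .$$

## 4 Theoretical Guarantees for the Myopic Random Strategy

Throughout this section,
$$\rho_b\triangleq\frac{32b}{16b-\pi}.$$

### 4.1 Theoretical guarantees

We start with the upper bound. Its proof counts costs per draw instead of per step. On that scale, the discovery of new regions does not depend on the diffusion.

**Theorem 1.** *For every undirected network, every $T\le\infty$, every $b\ge1$ and every clairvoyant policy $\mathcal P$ of rate one,*
$$\mathbb E\,L_T(\mathrm{Rand}_b)\le\rho_b\,\mathbb E\,L_T(\mathcal P).$$

*Proof.* Fix the delays and the seeds of $\mathcal P$, writing $s_i$ for the seed of step $i$, if any. Let $L^*$ be the resulting total adoption time, which we may assume finite. Write $L=L_T(\mathrm{Rand}_b)$. We prove $\mathbb EL\le\rho_bL^*$, where the expectation is over the draws only.

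**Clusters.** Let $\mathcal V_0$ be the set of nodes that $\mathcal P$ has not activated by step $T$, and let $n_0=|\mathcal V_0|$. If $T=\infty$, then $n_0=0$ and all terms containing $n_0$ are omitted. Assign each other node $z$ to a cluster $C_i$, where $i$ minimizes $i+d(s_i,z)$, and put $r(z)=d(s_i,z)$. Define
$$m_i=|C_i|,\qquad m=n-n_0,\qquad X=\sum_i i\,m_i,\qquad R=\sum_{z\notin\mathcal V_0}r(z).$$
By Lemma 1,
$$L^*=X+R+(T+1)n_0. \tag{1}$$

Call a cluster *untouched at $j$* if it contains none of $Y_1,\dots,Y_{j-1}$. We use four quantities:

- $W_j$ is the total size of the clusters untouched at $j$, including their active nodes.
- $U_j$ is the number of inactive nodes just before $Y_j$ is read.
- $B_j$ is the number of these inactive nodes that lie outside the untouched clusters.
- $I_j$ is the indicator that $Y_j$ is read and seeded.

If $Y_j$ is never read, set $U_j=B_j=0$. Then $W_j$, $U_j$ and $B_j$ are determined by $Y_1,\dots,Y_{j-1}$, and
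$$U_j\le W_j+B_j,\qquad \mathbb E[I_j\mid Y_1,\dots,Y_{j-1}]=U_j/n .$$

**Inactive nodes.** A node $z$ is inactive throughout the first $\min\{\tau(z),T+1\}-1$ steps, and $b$ seeds are placed in each of them. Therefore
$$b\,(\mathbb EL-n)\le\mathbb E\sum_jI_jU_j=\frac1n\,\mathbb E\sum_jU_j^2. \tag{2}$$

**Touched clusters.** For a nonempty cluster $C_i$, let $y_i$ be the first draw that lies in it. This node is uniform on $C_i$. A node $z\in C_i$ contributes to $I_jB_j$ only after $y_i$ has been read, say in step $h$. By Lemma 1, it then contributes only in steps $h,\dots,h+d(y_i,z)-1$. By symmetry of $d$, its total contribution is at most
$$b\,d(y_i,z)\le b\,\big(r(y_i)+r(z)\big).$$
We have $m_i\,\mathbb E\,r(y_i)=\sum_{z\in C_i}r(z)$, and each node of $\mathcal V_0$ contributes at most $bT$. Hence
$$\frac1n\,\mathbb E\sum_jU_jB_j=\mathbb E\sum_jI_jB_j\le b\,(2R+Tn_0). \tag{3}$$

**Untouched clusters.** A nonempty cluster $C_i$ is untouched for $n/m_i$ indices $j$ in expectation. Two distinct nonempty clusters are both untouched for $n/(m_i+m_k)$ indices in expectation. The diagonal terms in Lemma 3 sum to $m/2$, so
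$$\frac1n\,\mathbb E\sum_jW_j^2=m+\sum_{i\ne k}\frac{m_im_k}{m_i+m_k}\le\frac\pi2X-\Big(\frac\pi4-\frac12\Big)m. \tag{4}$$

**Combining the estimates.** Put $w=\pi/(8b)$. For every $j$,
$$\begin{aligned}
w(2-w)U_j^2&=W_j^2+2wU_j(U_j-W_j)-(W_j-wU_j)^2\\
&\le W_j^2+2wU_jB_j-(W_j-wU_j)^2 .
\end{aligned}$$
Sum over $j$, keeping the last square only for $j=1$, where $W_1=m$ and $U_1=n$. With (2), (3) and (4), this gives
$$\frac\pi8(2-w)(\mathbb EL-n)\le\frac\pi2(X+R)+\frac\pi4Tn_0-\Big(\frac\pi4-\frac12\Big)m-\frac{(m-wn)^2}{n}. \tag{5}$$
Since $m=n-n_0$, we have $(m-wn)^2/n\ge(1-w)^2n-2n_0$. By (1), the right side of (5) is at most
$$\frac\pi2L^*-\Big[\frac\pi4-\frac12+(1-w)^2\Big]n-\Big[\frac\pi4(T+1)-\frac32\Big]n_0 .$$
The second bracket is positive because $T\ge1$. Since $(1-w)^2+w^2\ge\frac12$ and $w\le\pi/8$, the first bracket is at least $\frac\pi4-w^2\ge\frac\pi8(2-w)$. Thus $\frac\pi8(2-w)\,\mathbb EL\le\frac\pi2L^*$, that is,
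$$\mathbb EL\le\frac4{2-w}L^*=\rho_bL^*. \qquad ∎$$

The discarded squares show what a bad network must look like. At all times, only a fraction $w$ of the inactive nodes should lie in undiscovered clusters. We arrange this with a few large clusters that are discovered at once but activate slowly.

**Theorem 2.** *Let $b\ge1$, $p\in(0,1]$ and $\varepsilon>0$. There are a tree with all influence probabilities equal to $p$, and a non-adaptive policy $\mathcal P$ of rate one, with the following property. For all sufficiently large $T\le\infty$, every blind policy $\mathcal B$ of rate $b$ satisfies*
$$\mathbb E\,L_T(\mathcal B)\ge(\rho_b-\varepsilon)\,\mathbb E\,L_T(\mathcal P).$$

*Proof.* By Lemma 2, it suffices to consider $\mathcal B=\mathrm{Rand}_b$. This policy does not use $T$, so we run it forever.

**Parameters.** Fix positive integers $K,J$ and a real $\eta>0$. Put
$$\lambda=\frac{8b}\pi,\qquad a_i=i^{-2},\qquad g(s)=\sum_{i=1}^Ka_ie^{-a_is}.$$
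Let $g_j=g(j\eta)$ for $1\le j\le J$, and let $g_{J+1}=0$. With $\ell_0=0$, define
$$\mu_j=(\lambda-1)(g_j-g_{j+1}),\qquad \ell_j=\ell_{j-1}+\frac{\lambda\eta}b\,g_j,$$
$$H=\sum_{i=1}^Ki\,a_i,\qquad S=\sum_{j=1}^Jg_j(\ell_j-\ell_{j-1})=\frac\lambda b\,\eta\sum_{j=1}^Jg_j^2 .$$
Then $\sum_{k\ge j}\mu_k=(\lambda-1)g_j$, and hence $\sum_j\mu_j\ell_j=(\lambda-1)S$. Until the last paragraph of the proof, these parameters are fixed and $N\to\infty$.

**The tree.** It has three parts.

- For each $i\le K$, there are $N$ *plain stars* with $\lceil a_iN^4\rceil$ leaves each.
- For each $j\le J$, there is a *spider*. It consists of a hub and $\lceil\mu_jN^2\rceil$ legs. Each leg is a path of $\lceil p\ell_jN/2\rceil$ edges from the hub to the center of a star with $N^3$ leaves, called a *foot*.
- A root is joined to each hub, and to the center of each plain star, by a path of $\lceil\ell_JN\rceil$ edges.

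Only $O(N^3)$ nodes are not leaves.

**The informed policy.** Let $\mathcal P$ seed the $J$ hubs, and then the centers of the plain stars in increasing order of $i$. Each delay has mean $1/p$. The expected adoption time is therefore at most $iN+O(1)$ for a leaf of a plain star of type $i$, and at most $\ell_jN/2+O(1)$ for a leaf of spider $j$. It is $O(N)$ for every other node. Thus
$$\mathbb E\,L_T(\mathcal P)\le\Big(H+\frac{\lambda-1}2S+o(1)\Big)N^6. \tag{6}$$

**A typical run of the random policy.** Attach to the draws the successive arrival times of a Poisson process of rate $n/N^4$. We call these times *clocks*, to distinguish them from steps. Each node is then drawn according to an independent Poisson process of rate $N^{-4}$.

A *$j$-star* is a plain star, or a foot of one of the spiders $j,\dots,J$. The clock of a star is the first clock at which one of its leaves is drawn. With probability $1-o(1)$, the following hold for all $j\le J$.

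(a) Every leg of spider $j$ has total delay at least $\ell_jN/2-N^{2/3}$.

(b) All draws with clock at most $J\eta$ are leaves.

(c) The number $Z_j$ of $j$-stars with clock in $((j-1)\eta,j\eta]$ is at least $\lambda\eta g_jN-N^{2/3}$.

(d) The $j$-stars with clock greater than $j\eta$ have at least $(\lambda g_j-o(1))N^5$ leaves in total.

Property (a) follows from a Chernoff bound and a union bound over the $O(N^2)$ legs. Property (b) fails with probability $O(N^3/N^4)$.

For (c), the plain stars contribute in expectation
$$N\sum_i\big(e^{-a_i(j-1)\eta}-e^{-a_ij\eta}\big)+O(1)\ge\eta g_jN-O(1).$$
There are $(\lambda-1)g_jN^2+O(1)$ relevant feet, and each contributes with probability $\eta/N+O(N^{-2})$. The contributions are independent and $\operatorname{Var}Z_j=O(N)$, so Chebyshev's inequality gives (c).

For (d), the law of large numbers gives $(g_j+o(1))N^5$ leaves in plain stars. The feet give $((\lambda-1)g_j-o(1))N^5$ more, since each foot has clock at most $J\eta$ with probability $O(1/N)$.

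**The random policy is slow.** Assume (a)–(d), and put $t_j=\lfloor\ell_jN-2N^{2/3}\rfloor$. A path from a leaf of a $j$-star to a leaf outside that star either uses two legs of one of the spiders $j,\dots,J$ or passes through the root. Its delay is at least $t_j$. By Lemma 1:

(∗) Up to step $t_j$, a $j$-star has no active leaf as long as all seeds are leaves outside it.

Let $c_j$ be the number of seeds among the draws with clock at most $j\eta$, with $c_0=0$. We claim that
$$c_j\ge\min\{bt_j,\;c_{j-1}+Z_j\}. \tag{7}$$
Suppose $c_j<bt_j$. Take a star counted by $Z_j$, and let $y$ be its first draw. The seeds that precede $y$ in the draw sequence number fewer than $bt_j$. By (b), they are leaves outside this star. The next seeding opportunity after them occurs by step $t_j$, and $y$ is then inactive by (∗). Hence $y$ is seeded. This holds for each of the $Z_j$ stars, which proves (7).

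Since $b(\ell_j-\ell_{j-1})=\lambda\eta g_j$, induction using (c) and (7) gives $c_j\ge b\ell_jN-O(N^{2/3})$. All seeds of the first $\lfloor c_j/b\rfloor$ steps have clock at most $j\eta$. By (b) and (∗), the leaves counted in (d) therefore stay inactive until step $\ell_jN-o(N)$.

Now $L_T$ is the sum, over $t=0,\dots,T$, of the number of nodes inactive at the end of step $t$. For $T\ge\ell_JN$ we obtain
$$\mathbb E\,L_T(\mathrm{Rand}_b)\ge\Big(\sum_j\lambda g_j(\ell_j-\ell_{j-1})-o(1)\Big)N^6=(\lambda S-o(1))N^6. \tag{8}$$

**Choice of parameters.** For fixed $K$, let $\eta\to0$ and $J\eta\to\infty$. Then $S$ tends to
$$\frac8\pi\int_0^\infty g(s)^2\,ds=\frac8\pi\sum_{i,k\le K}\frac1{i^2+k^2}=4\ln K+O(1),$$
where the last estimate compares the sum with an integral in polar coordinates. Also $H=\ln K+O(1)$. So $S/H$ can be made arbitrarily close to $4$. For large $N$, the ratio of the bounds in (8) and (6) is then arbitrarily close to
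$$\frac{4\lambda}{1+2(\lambda-1)}=\frac{32b}{16b-\pi}. \qquad ∎$$

We turn to the completion time $\tau_{\max}=\max_v\tau(v)$. For fixed delays, let $\beta$ be the least completion time achievable at rate one. When $p=1$, this is the burning number of the graph.

**Theorem 3.** *Uniformly over undirected networks on $n$ nodes and over fixed delays,*
$$\mathbb E\,\tau_{\max}(\mathrm{Rand}_1)\le(2+o(1))\frac{\ln n}{\ln\ln n}\,\beta .$$
*There is a sequence of trees with $p=1$ on which every blind policy of rate one has expected completion time at least $(2-o(1))\frac{\ln n}{\ln\ln n}\beta$.*

*Proof.* **Upper bound.** An optimal seed sequence partitions $\mathcal V$ into at most $\beta$ clusters, each of diameter less than $2\beta$ under $d$. Let $u_t$ be the number of inactive nodes just before $\mathrm{Rand}_1$ seeds in step $t$. Let $x_t$ be the number of these nodes in clusters that have not yet received a seed.

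By Lemma 1, $u_{t+2\beta}\le x_t$. Step $t$ gives some cluster its first seed with conditional probability $x_t/u_t$, and this happens at most $\beta$ times. Hence
$$\mathbb E\sum_{t:\,u_t>0}\frac{u_{t+2\beta}}{u_t}\le\beta. \tag{9}$$

Let $k$ be the number of integers $i\ge1$ with $u_{2\beta(i+1)}>0$. Then $\tau_{\max}\le2\beta(k+2)$. Put $h(x)=xn^{-1/x}$ and $h(0)=0$. This function is convex on $[0,\infty)$.

Suppose $k\ge1$, and fix $t\in\{1,\dots,2\beta\}$. The $k$ ratios $u_{t+2\beta i}/u_{t+2\beta(i-1)}$, for $1\le i\le k$, have product at least $1/n$. By the AM–GM inequality, their sum is at least $h(k)$. The sum in (9) is therefore always at least $2\beta\,h(k)$.

Jensen's inequality gives $h(\mathbb Ek)\le\frac12$, that is, $\mathbb Ek\cdot\ln(2\,\mathbb Ek)\le\ln n$. Thus $\mathbb Ek\le(1+o(1))\ln n/\ln\ln n$.

**Lower bound.** By Lemma 2, it suffices to consider $\mathrm{Rand}_1$. Let $K\to\infty$, and put $r=\lceil K\ln K\rceil$ and $\Lambda=\lceil K\ln^3K\rceil$. Take $K$ spiders, each with $4r$ legs of $r$ edges. Each foot of spider $j$ has $K^6\Lambda^{K-j}$ leaves. Join consecutive hubs by paths of $2r$ edges.

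Then $K=(1+o(1))\ln n/\ln\ln n$. Seeding the hubs shows that $\beta\le K+r+1=(1+o(1))r$. Leaves in different feet of spiders $i$ and $j$ are at distance at least $2r(|i-j|+1)$.

Divide time into epochs of $2r$ steps. Put $F_1=1$. Let $F_{e+1}$ be one plus the maximum of $F_e$ and the indices of the spiders seeded in epoch $e$. We stop the analysis when a non-leaf is seeded or when $F_e>K$, so it lasts at most $K$ epochs.

Consider an epoch $e$ before this stop. A seed placed in spider $i$ in an epoch $e'<e$ satisfies $F_e\ge i+e-e'$. It therefore reaches no leaf of spider $F_e$ by the end of epoch $e$. A seed placed in epoch $e$ reaches no foot other than its own during that epoch. So at least half of the leaves of spider $F_e$ stay inactive throughout the epoch. This has two consequences.

- There are $O(Kr^2)$ non-leaves and at least $2rK^6$ inactive nodes. The probability of seeding a non-leaf during the at most $2rK$ steps is $O(r^2/K^4)=o(1)$.
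- Each seed is a leaf of spider $F_e+i$ with conditional probability at most $2\Lambda^{-i}$. The total excess $\sum_e(F_{e+1}-F_e-1)$ thus has expectation at most $2rK\sum_{i\ge1}2i\Lambda^{-i}=O(K/\ln^2K)$.

By Markov's inequality, with probability $1-o(1)$ the analysis lasts at least $(1-o(1))K$ full epochs. In that case $\tau_{\max}\ge(2-o(1))rK$. ∎

### 4.2 Model hypotheses

Theorem 1 uses two hypotheses: the policy sees who is active, and influence is reciprocal. Neither can be dropped.

**Lemma 4.** *Let $T=\infty$, and let all policies have rate one.*

*i) On some undirected networks, every blind policy that ignores the feedback loses a factor $\Omega(\sqrt n)$.*

*ii) On some directed networks, every blind policy loses a factor $\Omega(n)$.*

*Proof.* i) Take $k=\lfloor\sqrt n\rfloor$ isolated nodes and a star on the remaining nodes, with $p=1$. Seeding the center and then the isolated nodes costs at most $2n+k(k+1)\le4n$. A policy without feedback fixes a sequence of labels in advance. It reaches each isolated node at expected step at least $n/2$, so its expected cost is at least $kn/2$.

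ii) Take a star with all arcs directed away from the center and $p=1$. The optimum is at most $2n$. The proof of Lemma 2 does not use symmetry, so it suffices to consider $\mathrm{Rand}_1$. With probability at least $\frac12$, the center is not among its first $\lfloor n/2\rfloor$ seeds. In that case $L_\infty\ge n^2/4$. ∎

**Bounded asymmetry** For an integer $\kappa\ge1$, call a directed network *$\kappa$-reciprocal* if $(1-p_{vu})^\kappa\le1-p_{uv}$ for all ordered pairs, where missing arcs have probability zero. In words, $\kappa$ attempts in one direction are at least as effective as one attempt in the other. Undirected networks are the case $\kappa=1$.

**Theorem 4.** *Let $\gamma=1+\kappa$. In the modified IC model, the supremum of $\mathbb EL_T(\mathrm{Rand}_b)/\mathbb EL_T(\mathcal P)$ over $\kappa$-reciprocal networks, horizons $T$ and adaptive policies $\mathcal P$ of rate one equals*
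$$\frac{8b\gamma^2}{8b\gamma-\pi}.$$
*No blind policy of rate $b$ has a smaller supremum.*

*Proof.* Only one direction of each pair $\{u,v\}$ is ever attempted. We may therefore generate both delays from a single uniform variable $\xi\in(0,1)$, setting $D_{uv}=\min\{k\ge1:(1-p_{uv})^k<\xi\}$. Then $D_{vu}\le\kappa D_{uv}$, and so $d(v,u)\le\kappa\,d(u,v)$ for all nodes. Lemmas 1 and 2 hold for this directed distance.

In the proof of Theorem 1, symmetry was used only for (3). We now have $d(y_i,z)\le\kappa r(y_i)+r(z)$, so $2R$ becomes $\gamma R$. Take $w=\pi/(4b\gamma)$, which is at most $\pi/8$. Inequality (5) then holds with the same right side and with coefficient $\frac\pi{4\gamma}(2-w)$ on the left. This coefficient is at most $\frac\pi8(2-w)$, so the same bounds on the two brackets give
$$\mathbb EL\le\frac{2\gamma}{2-w}L^*=\frac{8b\gamma^2}{8b\gamma-\pi}L^* .$$

For the lower bound, use the tree of Theorem 2 with $\lambda=4b\gamma/\pi$. Give probability $q$ to arcs directed toward the root, and $p=1-(1-q)^\kappa$ to the reverse arcs. Give each leg of spider $j$ exactly $\lceil\ell_jN/(p^{-1}+q^{-1})\rceil$ edges. Replace (a) by the event that, in each direction, the delay of every leg is at least its mean minus $N^{2/3}$.

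Going up one leg and down another still takes at least $t_j$ steps, so (8) is unchanged. In (6), the factor $\frac12$ becomes $q/(p+q)$, which tends to $1/\gamma$ as $q\to0$. The quotient $S/H$ can now be made arbitrarily close to $2\gamma$. The ratio therefore approaches $2\gamma\lambda/(2\lambda-1)$, which is the stated value. Lemma 2 extends this bound to all blind policies. ∎

## 5 Empirical Analysis

We ran no new experiments, but Theorem 1 gives the published ones a further use. The optimal expected utility $\tilde f^*$ at rate one is hard to compute. On an undirected network, the random baseline bounds it:
$$\tilde f^*\le n(T+1)-\frac{n(T+1)-\mathbb E\tilde f(\mathrm{Rand}_1)}{\rho_1}.$$

The table applies this bound to the means plotted by Salha et al. for their Facebook network, where $n=4039$, $p=0.1$ and $T=k+1$. They place no seed in the last step, which changes the bound by less than one.

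| Budget $k$ | Random | Greedy | Bound on $\tilde f^*$ | Greedy / bound (rounded down) |
|---|---|---|---|---|
| 5 | 1,759 | 8,821 | 17,619 | 0.50 |
| 10 | 14,991 | 29,807 | 35,016 | 0.85 |
| 15 | 33,219 | 49,181 | 54,421 | 0.90 |
| 20 | 54,055 | 71,512 | 74,873 | 0.95 |
| 25 | 72,277 | 90,517 | 94,275 | 0.96 |

Up to the sampling error in those means, their greedy policy is within $4\%$ of the optimal adaptive policy at $k=25$. The certificate is weak when most nodes stay inactive for most of the horizon. On their Arxiv network it gives only $0.55$ at $k=25$. Their Twitter network is directed, so Theorem 1 does not apply to it.

## 6 Conclusions

When influence is reciprocal and adoptions are observed, complete knowledge of the network reduces the mean adoption time by a factor of at most $32/(16-\pi)$, and this constant is exact. The bound needs no assumption on density, degrees or edge probabilities. Knowledge of the network matters more for the last adopter, where it is worth up to a factor $(2+o(1))\ln n/\ln\ln n$.

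Two questions remain open. The first is the exact factor for the $\ell_q$ norms of the adoption times, which lie between Theorems 1 and 3. The second is how far the constant drops with partial information, such as the degrees of all nodes.

## A. Proof of Lemma 3

Let $\nu(x)=|\{i:m_i>x\}|$. For $a,c\ge0$,
$$\frac{ac}{a+c}=\int_0^a\!\!\int_0^c\frac{2xy}{(x+y)^3}\,dy\,dx .$$
The left side of the lemma therefore equals $\int_0^\infty\!\int_0^\infty\nu(x)\nu(y)\frac{2xy}{(x+y)^3}\,dy\,dx$. Apply
$$2\nu(x)\nu(y)\le\nu(x)^2\sqrt{x/y}+\nu(y)^2\sqrt{y/x},$$
use symmetry, and substitute $y=xu$. The integral is at most
$$\int_0^\infty\nu(x)^2\,dx\int_0^\infty\frac{2\sqrt u}{(1+u)^3}\,du=\frac\pi4\sum_{i,k}\min\{m_i,m_k\}.$$
Finally, $\min\{m_i,m_k\}\le m_{\max\{i,k\}}$, and exactly $2i-1$ ordered pairs of indices have maximum $i$. ∎

## References

M. Akbarpour, S. Malladi and A. Saberi. Just a few seeds more: value of network information for diffusion. Working paper, 2018.

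D. Arthur and S. Vassilvitskii. k-means++: the advantages of careful seeding. *SODA*, 2007.

G. Blanc and A. Contat. Random burning of the Euclidean torus. arXiv:2509.02562, 2025.

A. Bonato, J. Janssen and E. Roshanbin. How to burn a graph. *Internet Mathematics*, 2016.

F. R. K. Chung, D. J. Hajela and P. D. Seymour. Self-organizing sequential search and Hilbert's inequalities. *Journal of Computer and System Sciences*, 36, 1988.

G. D'Angelo, D. Poddar and C. Vinci. Improved approximation factor for adaptive influence maximization via simple greedy strategies. *ICALP*, 2021.

D. Eckles, H. Esfandiari, E. Mossel and M. A. Rahimian. Seeding with costly network information. arXiv:1905.04325, 2019.

D. Golovin and A. Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 42, 2011.

G. H. Gonnet, J. I. Munro and H. Suwanda. Exegesis of self-organizing linear search. *SIAM Journal on Computing*, 10, 1981.

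J. Jankowski, B. K. Szymanski, P. Kazienko, R. Michalski and P. Bródka. Probing limits of information spread with sequential seeding. arXiv:1809.06656, 2018.

D. Kempe, J. Kleinberg and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

D. Mitsche, P. Prałat and E. Roshanbin. Burning graphs: a probabilistic perspective. *Graphs and Combinatorics*, 33, 2017.

B. Peng and W. Chen. Adaptive influence maximization with myopic feedback. *NeurIPS*, 2019.

G. Salha, N. Tziortziotis and M. Vazirgiannis. Adaptive submodular influence maximization with myopic feedback. arXiv:1704.06905, 2017.

G. Tong, R. Wang, Z. Dong and X. Li. Time-constrained adaptive influence maximization. arXiv:2001.01742, 2020.
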